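# Smoothed Sample Complexity of Inverse Reinforcement Learning for Every Convex Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

*Inverse reinforcement learning* (IRL) becomes well posed once its target is the *feasible reward set*, the set of all rewards under which the expert is optimal. The sample complexity of estimating this set is known when every bounded reward is allowed. If the reward must be state-only, time-homogeneous, or linear in given features, the set can jump under arbitrarily small changes of the transition model, and that theory no longer applies. In this paper, we show that such jumps are typically unavoidable in the worst case, but affect only rare environments. We first characterize the linear reward classes that are learnable in the worst case. We then prove that, for *every* convex reward class, the feasible set is Lipschitz with a polynomial constant at most slightly perturbed environments. No margin or rank condition is needed, and the perturbation may preserve zero probabilities. The result is exact for polyhedral classes. For general convex classes it holds up to a tolerance $\xi$ that enters only through $B=\log_2(32H/\xi)$. With $m$ unknown transition probabilities, noise level $\sigma$, and a fraction $\zeta$ of environments excluded, an adaptive algorithm (`CS-IRL`) reaches small Hausdorff error $\epsilon$ with confidence $1-\delta$ from $\widetilde O\big(\frac{m^2B^2}{\sigma^2\zeta^2\epsilon^2}(m+\log\frac1\delta)\big)$ samples. A lower bound matches this rate, up to logarithmic factors, for small $\delta$.

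## 1 Introduction

*Inverse reinforcement learning* (IRL; Ng & Russell, 2000) asks which reward an observed expert is maximizing. Many rewards explain the same behavior, so a recent line of work estimates all of them at once (Metelli et al., 2021; Lindner et al., 2022). Metelli, Lazzati and Restelli (2023) settled the minimax complexity of this task with a generative model. They proved that the feasible reward set is Lipschitz in the transition model for the Hausdorff distance, and that $\widetilde\Theta\big(\frac{H^3SA}{\epsilon^2}(S+\log\frac1\delta)\big)$ samples are necessary and sufficient.

That theorem concerns unrestricted rewards, which can explain any behavior simply by rewarding it. To interpret or transfer a reward, one restricts it, and IRL has done so from its beginning (Ng & Russell, 2000; Abbeel & Ng, 2004). Metelli et al. (2023, Section 3.2) found that three standard restrictions destroy Lipschitz continuity: state-only rewards, time-homogeneous rewards, and rewards with a margin. They left open which restrictions are compatible with it.

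The usual remedy is to assume a large suboptimality gap or a small Hoffman constant. These quantities can be exponentially bad in ordinary problems. In a chain where each step succeeds with probability about $1/2$ and only the end is rewarded, all initial gaps are $2^{-\Omega(H)}$, and they stay so when the nonzero probabilities are perturbed. We show that the feasible set can nevertheless be learned from polynomially many samples, for every convex reward class, in all but a small fraction of environments.

**Contributions**

- We prove that the feasible sets of a linear class are Lipschitz, and equivalently learnable, in the worst case if and only if the behaviors that the class can explain do not depend on the dynamics. For state-only or time-homogeneous features, the worst-case complexity is therefore zero or infinite (Sections 3.1 and 4).
- We prove a smoothed Lipschitz theorem for every convex reward class. This is our main result. It covers every expert trained by any algorithm on $n$ transitions, at the price of a factor $\widetilde O(n)$ in sample complexity (Sections 3.2 and 3.3).
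- We prove a lower bound on the smoothed sample complexity. We also show that the complexity can be exponential if the class is not convex, or if one transition probability is shared among stages (Section 5).
- We give an algorithm whose answers are valid in *every* environment and which stops early in most. It matches the lower bound for small $\epsilon$ and $\delta$, and it needs only linear programming for polyhedral classes (Section 6).

All proofs are in Appendix A.

## 2 Preliminaries

**Mathematical Background** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the sup norm, and $\mathcal H$ for the Hausdorff distance it induces. The vector $t_{-j}$ is $t$ without coordinate $j$, and $|\Lambda|=\sum_j\Lambda_j$. Sums and multiples of sets are Minkowski operations. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors.

**Markov Decision Processes without Reward** There are $S$ states, $A$ actions and $H$ stages. A *row* is a triple $i=(s,a,h)$, and $\mathcal Z$ is the set of rows. A transition model gives each row with $h<H$ a distribution $p_h(\cdot|s,a)$.

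A known *support pattern* lists the admissible successors of each such row. It may be the full pattern, which lists all states. One admissible successor $s_i^\circ$ of row $i$ is its *pivot*. The probabilities of the others are the free parameters $t_j=p_h(s_j|s,a)$, $j\in J_i$. Thus
$$p_hV(s,a)=V(s_i^\circ)+\sum_{j\in J_i}t_j\big(V(s_j)-V(s_i^\circ)\big).\tag{1}$$
There are $1\le m\le S^2AH$ parameters in total. We identify a model with its parameter vector $t$, and write $\mathcal P\subseteq[0,1]^m$ for the polytope of models.

**Reward Classes** A *reward class* is a closed convex set $\mathcal C\subseteq[-1,1]^{\mathcal Z}$ containing $0$. It is *linear* if $\mathcal C=L\cap[-1,1]^{\mathcal Z}$ for a subspace $L$. It is *$(d,q,b)$-polyhedral* if it is the projection of a polytope in $\mathbb R^{\mathcal Z}\times\mathbb R^d$ given by $q$ inequalities with integer coefficients bounded by $2^b$. State-only rewards, time-homogeneous rewards and rewards linear in rational features are polyhedral, also under additional order or $\ell_1$ constraints.

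**Inverse Reinforcement Learning** For $r\in\mathbb R^{\mathcal Z}$, let $\mathrm{Opt}(r,t)=\{(s,a,h):Q_h^*(s,a)=V_h^*(s)\}$. The expert matters only through its support $E=\{(s,a,h):\pi^E_h(a|s)>0\}$. As in the main results of Metelli et al. (2023), we take the expert as known. A deterministic one is found with $SH$ queries. For a *tolerance* $\xi\in[0,1]$, the feasible reward set is
$$\mathcal R^\xi(t)=\{r\in\mathcal C:\ \|r-r'\|\le\xi\text{ for some }r'\in\mathbb R^{\mathcal Z}\text{ with }E\subseteq\mathrm{Opt}(r',t)\}.$$
The case $\xi=0$ is the exact restricted feasible set of Metelli et al. (2023).

## 3 Lipschitz Framework for Restricted Rewards

In this section, we study how the feasible set depends on the model, first in the worst case (Section 3.1) and then for smooth problems (Sections 3.2 and 3.3).

### 3.1 Worst-Case Lipschitz Continuity

For a linear class, let $\mathcal O(t)=\{\mathrm{Opt}(r,t):r\in L\}$ be the family of behaviors that it explains in model $t$.

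**Theorem 3.1 (Worst-Case Characterization).** *For a linear class, the following are equivalent:*

1. *for every expert, $t\mapsto\mathcal R^0(t)$ is continuous on $\mathcal P$;*
2. *for every expert, $t\mapsto\mathcal R^0(t)$ is Lipschitz on $\mathcal P$;*
3. *$\mathcal O(t)$ is the same for all $t\in\mathcal P$.*

The unrestricted class satisfies condition 3 because it explains every behavior. Theorem 4.2 will show that the usual restrictions satisfy it only in trivial cases.

### 3.2 Smooth IRL Problems

Following the idea of smoothed analysis (Spielman & Teng, 2004), we now allow a little randomness in the problem.

**Definition 3.2 (Smooth Problem).** Let $\sigma\in(0,1]$. A random pair $(t,E)$ is *$\sigma$-smooth* if, for every $j\in[m]$, every measurable function $g$ and every $\rho>0$,
$$\mathbb P\big(|t_j-g(t_{-j},E)|\le\rho\big)\le 2\rho/\sigma.$$

In words, no single transition probability can be guessed very precisely from everything else. For example, an adversary may choose the pattern, the expert, and a cube of side $\sigma$ in $\mathcal P$, from which $t$ is drawn uniformly. The expert may also depend on the environment.

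**Proposition 3.3 (Trained Experts).** *Suppose that $t$, paired with a constant expert, is $\sigma_0$-smooth. Let $E$ be produced by any algorithm that observes at most $n\ge1$ transitions of $t$ at adaptively chosen rows, and whose other inputs are independent of $t$. Then $(t,E)$ is $\sigma_0/(4\sqrt n)$-smooth.*

### 3.3 Smoothed Lipschitz Continuity

**Theorem 3.4 (Smoothed Lipschitz Continuity).** *Let $(t,E)$ be $\sigma$-smooth and $\zeta\in(0,1)$. Consider either of the following cases.*

- *(a) $\mathcal C$ is any reward class, $\xi\in(0,1]$, and $B=\log_2(32H/\xi)$.*
- *(b) $\mathcal C$ is $(d,q,b)$-polyhedral, $\xi=0$, and $B=O\big(Nb+mN\log\frac{qN}{\sigma\zeta}\big)$ is given by Lemma A.5, where $N=SAH+SH+2m+d$.*

*Put*
$$\overline\Lambda=\frac{240\,mB}{\sigma\zeta}\log\frac{9m^2}{\zeta},\qquad \overline D=\frac{576\,m^2B}{\sigma\zeta}.$$
*With probability at least $1-\zeta$, there is $\Lambda\in\mathbb N^m$ with $|\Lambda|\le\overline\Lambda$ such that*
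$$\mathcal H\big(\mathcal R^\xi(t),\mathcal R^\xi(t')\big)\le4\sum_j\Lambda_j|t_j'-t_j|\qquad\text{for all }t'\in\mathcal P\text{ with }\|t'-t\|\le\frac1{8m\overline D}.$$
*On the same event, $\mathcal H(\mathcal R^\xi(t),\mathcal R^\xi(t'))\le8m\overline D\|t'-t\|$ for all $t'\in\mathcal P$.*

In case (a) the constants do not depend on the class. The elementary worst-case bound, obtained by shrinking rewards toward $0$, scales with $H/\xi$, whereas ours scales with its logarithm. Case (b) removes the tolerance altogether.

The proof and the algorithm use one construction. We replace each product in (1) by a new variable $y_j$. For $x=(r,V,y,z)$ and $i=(s,a,h)$, define
$$G_i(x)=r_h(s,a)+V_{h+1}(s_i^\circ)+\sum_{j\in J_i}y_j-V_h(s),$$
where the two middle terms are absent if $h=H$. Let $X^\xi$ be the set of all $x$ satisfying

- $r\in\mathcal C$, $\|V\|\le2H$ and $\|y\|\le4H$;
- $z_j=V_{h+1}(s_j)-V_{h+1}(s_i^\circ)$ for every row $i=(s,a,h)$ and $j\in J_i$;
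- $G_i(x)\le\xi$ for all $i$, and $G_i(x)\ge-\xi$ for $i\in E$.

This set is compact and convex, contains $0$, and does not involve the model. For any $t\in\mathbb R^m$, put
$$K^\xi(t)=\{x\in X^\xi:\ y_j=t_jz_j\text{ for all }j\},\qquad w_k^\xi(t)=\max_{x\in K^\xi(t)}|z_k|.\tag{2}$$
For $t\in\mathcal P$, the projection of $K^\xi(t)$ onto $r$ is $\mathcal R^\xi(t)$.

**Definition 3.5 (Certificate).** Let $\Lambda_1,\dots,\Lambda_m\le D$ be positive integers. For $\xi>0$, the pair $(\Lambda,D)$ is a *certificate at $t\in\mathcal P$* if, for each $j$ and each sign, there is $v^{j,\pm}\in\Lambda_jX^\xi$ whose coordinates satisfy
$$y_k-t_kz_k=\pm w_j^\xi(t)\,\mathbb 1\{k=j\},\qquad |z_k|\le D\,w_k^\xi(t)\qquad(k\in[m]).$$
It is a certificate for $\xi=0$ if it is one along some sequence of tolerances decreasing to $0$. We write $\Lambda_j^+=2\Lambda_j+\lceil|\Lambda|/m\rceil$, so that $|\Lambda^+|\le4|\Lambda|$.

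An error in $t_j$ violates equation $j$ in (2) by an amount proportional to $w_j$, which may be exponentially small. The vectors $v^{j,\pm}$ repair violations *at that same scale*, which is why no gap is needed. They exist when the maxima of the $\pm z_k$ keep their order of magnitude as one parameter is moved slightly. By convexity, each maximum crosses each power of two at most four times along a coordinate line. Only $B$ powers of two matter, so a smooth $t$ is unlikely to be near a crossing.

**Remark 3.6 (Other Settings).** The proofs of Theorems 3.4 and 6.1 use the MDP only through the form (2) and Lemma A.1. They therefore apply in three further settings.

- *Discounted MDPs.* Replace $p_hV_{h+1}$ by $\gamma pV$ and $H$ by $\lceil1/(1-\gamma)\rceil$, and count the bits of $\gamma$ in $b$. This includes the state-only problem of Ng and Russell (2000).
- *Several environments with one reward.* Use a separate $V$ for each environment.
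- *A margin $\beta$ for non-expert actions.* Add an output coordinate $\lambda\in[0,1]$, and require $r\in\lambda\mathcal C$ and $G_i\le\xi-\lambda\beta$ off $E$, counting the bits of $\beta$ in $b$. For $\xi=0$, if two such sets are within $\epsilon<1$, their slices at $\lambda=1$ are both empty or within $2\epsilon$.

## 4 PAC Framework for IRL with a Generative Model

An algorithm knows $\mathcal C$, $\xi$, $E$ and the support pattern. It queries rows adaptively and observes a successor for each query. At a stopping time $\tau$ it returns a set $\widehat{\mathcal R}$.

**Definition 4.1 (PAC Algorithm).** An algorithm is *$(\epsilon,\delta)$-PAC* if, for every $t\in\mathcal P$,
$$\mathbb P_t\big(\tau<\infty\text{ and }\mathcal H(\widehat{\mathcal R},\mathcal R^\xi(t))>\epsilon\big)\le\delta.$$
A class is *uniformly learnable* if, for $\xi=0$, every expert and all $\epsilon,\delta\in(0,1)$, some $(\epsilon,\delta)$-PAC algorithm has $\sup_t\mathbb E_t[\tau]<\infty$.

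Correctness is required in every model. Smoothness will be used only to bound $\tau$.

**Theorem 4.2 (Worst-Case Learnability).** *A linear class is uniformly learnable if and only if it satisfies the conditions of Theorem 3.1. Suppose moreover that the pattern is full, and that the rewards in $L$ are all state-only or all time-homogeneous. Then the class is uniformly learnable if and only if its feasible sets do not depend on the model.*

Thus the counterexamples of Metelli et al. (2023) extend to every feature model $r(s,a)=\theta^\top\phi(s,a)$, bounded as above, for which the dynamics matter at all.

## 5 Lower Bounds

In this section, we state the lower bounds (Section 5.1) and describe the hard instances (Section 5.2).

### 5.1 Main Result

**Theorem 5.1 (Smoothed Lower Bound).** *Let $m\ge1$, $k\ge2$, $0<\sigma\le1/2$ and $0<\zeta\le1/8$. There are a reward class and a $\sigma$-smooth problem with $m$ parameters, $S=2m$, $A=2$ and $H=k+4$ with the following property. Let $\epsilon\le1/(100k)$, $\delta\le1/16$ and*
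$$0\le\xi\le\xi_0:=\epsilon\sigma\,2^{-k-2}(\zeta/m)^{2^k}.$$
*For every $(\epsilon,\delta)$-PAC algorithm, with probability greater than $\zeta$ over $t$,*
$$\mathbb E_t[\tau]=\Omega\Big(\frac{m^2\,4^k}{k^2\sigma^2\zeta^2\epsilon^2}\log\frac1\delta\Big).$$
*An algorithm that samples all rows equally often needs $m$ times as many samples.*

At $\xi=\xi_0$ we have $B=O\big(2^k\log\frac{m}{\zeta\sigma\epsilon}\big)$ and $k\le\log_2B$. The bound is then $\widetilde\Omega\big(\frac{m^2B^2}{\sigma^2\zeta^2\epsilon^2}\log\frac1\delta\big)$. At $\xi=0$, it shows that no polynomial bound holds for exact feasible sets without some dependence on the description of the class. Unlike in the unrestricted problem, uniform sampling is suboptimal.

Two structural hypotheses of Theorem 3.4 are also necessary.

**Theorem 5.2 (Limits of Smoothing).** *Let $S=A=2$, $\xi=0$, $\delta\le1/16$, and let $H\ge18$ be even. In each of the following cases there is a family of models with one unknown probability $t$ such that every $(1/6,\delta)$-PAC algorithm has $\mathbb E_t[\tau]=\Omega(2^H\log\frac1\delta)$ at every $t\in[1/4,3/4]$.*

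1. *The class is a certain finite, non-convex set of rewards with $O(H)$-bit entries.*
2. *The class is a certain polyhedral class with $d,q,b=O(H)$, and the model is time-homogeneous, so that $t$ is shared among stages.*

### 5.2 Sketch of the Proof

A two-state MDP turns optimality of the expert into an inequality $tz\le y$ between two reward entries. For Theorem 5.1, the class has $2^k$ nonzero vertices, which become infeasible one after another as $t$ grows. Their $z$-entries decay geometrically, so each vertex leaves the feasible set within a short window. Among $m$ independent copies, some parameter falls in such a window with probability greater than $\zeta$. For Theorem 5.2(2), using $t$ twice produces a quadratic constraint, which forces the feasible rewards to follow an orbit of the tent map.

## 6 Algorithm

In this section, we present CertifiedSampling-IRL (`CS-IRL`) and its guarantee (Section 6.1), followed by the idea of the analysis (Section 6.2).

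### 6.1 Main Result

Call row $i$ *active* if $J_i\ne\emptyset$.

> **Algorithm 1: `CS-IRL`.** Input: $\epsilon,\delta\in(0,1)$. For $\ell=1,2,\dots$:
>
> 1. Query each active row $2^\ell$ times. Let $\hat t$ be the empirical model of these samples.
> 2. Set $\eta_\ell=\sqrt{2^{-\ell-1}\log(16m\ell^2/\delta)}$ and $D_\ell=\lfloor1/(32m\eta_\ell)\rfloor$.
> 3. Find a certificate $(\Lambda,D_\ell)$ at $\hat t$ with least $|\Lambda|$. If there is none, or if $m2^\ell<16|\Lambda^+|^2(m+\log\frac4\delta)/\epsilon^2$, go to the next round.
> 4. Put $\lambda_i=\sum_{j\in J_i}\Lambda_j^+$. Query each active row $i$ another $2^\ell+\lceil m2^\ell\lambda_i/|\Lambda^+|\rceil$ times. Return $\mathcal R^\xi(\tilde t)$, where $\tilde t$ is the empirical model of these last samples.

**Theorem 6.1 (Sample Complexity of `CS-IRL`).** *`CS-IRL` is $(\epsilon,\delta)$-PAC for every reward class and tolerance. In both cases of Theorem 3.4, with probability at least $1-\zeta$ over the problem,*
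$$\mathbb E_t[\tau]=\widetilde O\Big(\frac{m^2B^2}{\sigma^2\zeta^2\epsilon^2}\Big(m+\log\frac1\delta\Big)+\frac{m^7B^2}{\sigma^2\zeta^2}\log\frac2\delta\Big).$$
*For a polyhedral class and rational $\xi\ge0$, its running time is polynomial in $\tau$ and in the input size.*

The algorithm does not know $\sigma$ or $\zeta$. The second term is independent of $\epsilon$ and is dominated once $\epsilon\le m^{-5/2}$. In that range, case (a) matches Theorem 5.1 up to logarithmic factors when $\log(1/\delta)\ge m$, and is within a further factor $m$ otherwise. By Proposition 3.3, the exact feasible set of any polyhedral class is learned from at most polynomially many times the number of samples used to train the expert.

Knowledge of the support pattern is needed only to decide when to stop. An empirical model always lies in $\mathcal P$. Theorem 3.4 and Hoeffding's inequality therefore give a polynomial fixed-budget guarantee for the plain plug-in estimator even if the pattern is unknown.

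### 6.2 Sketch of the Proof

A certificate at one model gives a slightly weaker certificate at all nearby models (Lemma A.2). Moving it from $\hat t$ to the true model proves correctness without any smoothness assumption. Moving it from the true model to $\hat t$ shows that the test in step 3 succeeds early. Step 4 allocates samples in proportion to the certified sensitivities.

## 7 Related Works

**Sample Complexity for Estimating the Feasible Reward Set** Metelli et al. (2021, 2023), Lindner et al. (2022), Zhao et al. (2024) and Lazzati et al. (2024a) treat unrestricted tabular rewards under several sampling models and metrics. Lazzati et al. (2024b) learn the feasible set of a known expert when rewards and dynamics are linear in the same features. They also introduce reward compatibility, which estimates the expert's suboptimality under each reward rather than the distance to the feasible set. Barbara et al. (2026) find minimax rates for feasible payoff sets in games, with an unavoidable worst-case factor inverse in the equilibrium tolerance.

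**Restricted Rewards** Komanduru and Honorio (2019) recover one state-only reward under a strict separability assumption. Kim et al. (2026) bound a one-sided Hausdorff distance for suboptimal demonstrators through a Hoffman constant. We know of no earlier polynomial Hausdorff guarantee for general reward classes without such quantities.

**Stability and Smoothed Analysis of Linear Systems** Continuity under rank and Slater conditions is classical (Dantzig et al., 1967; Robinson, 1975), and Lemma A.2 is a weighted form of Robinson's argument. In econometrics, related conditions govern the estimation of identified sets (Kaido et al., 2022). Uniform estimation fails without them (Voronin, 2025), and random perturbations have been used to enforce them (Cho & Russell, 2018).

Dunagan et al. (2011) bound the condition number of a linear program under dense Gaussian noise. Zero-preserving noise is much weaker, and some simplex methods remain exponential under it (Bach et al., 2025). The closest precedent is the componentwise smoothed analysis of sparse square linear *equations* by Cheung and Cucker (2013). Theorem 3.4 instead controls the whole solution set of a convex system, which may have exponentially many faces. Conditioning on all parameters but one is a standard device (Beier & Vöcking, 2006). Our new step is to count changes of scale along coordinate lines and turn their absence into a certificate for simultaneous perturbations.

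## 8 Conclusions and Open Questions

Restricting the reward typically makes the feasible set impossible to learn in the worst case. Under convexity, however, the hard environments are rare in every neighborhood, and an algorithm can verify from data that it is not facing one. Three questions remain.

**Constant Confidence** For constant $\delta$, the bounds differ by a factor $m$ in the leading term. We have also not optimized the $\epsilon$-independent term, or the value of $B$ in case (b).

**Shared Parameters** Theorem 5.2 excludes a general result for time-homogeneous finite-horizon models. Does one hold for specific classes, such as state-only rewards?

**Forward Model** Rarely visited rows can carry large sensitivities $\Lambda_j$. Which guarantees remain when only trajectories are available?

## A Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** Clearly 2 implies 1.

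*Step 1: Behaviors are faces.* Let $\mathcal D(t)$ be the polytope of $\mu\in\mathbb R_{\ge0}^{\mathcal Z}$ with
$$\sum_a\mu_h(s,a)=1+\sum_{s',a'}p_{h-1}(s|s',a')\mu_{h-1}(s',a'),$$
where the last sum is absent for $h=1$. For such $\mu$, the Bellman equations give
$$\langle r,\mu\rangle=\sum_{s,h}V_h^*(s)-\sum_{s,a,h}\mu_h(s,a)\big(V_h^*(s)-Q_h^*(s,a)\big).$$
So $r$ is maximized exactly by the $\mu$ supported in $\mathrm{Opt}(r,t)$. The policy uniform on the optimal actions gives a maximizer with exactly that support.

Let $\mathcal Q(t)$ be the orthogonal projection of $\mathcal D(t)$ onto $L$. It follows that $\mathcal O(t)$, ordered by inclusion, is isomorphic to the poset of nonempty faces of $\mathcal Q(t)$. For $E\in\mathcal O(t)$, the cone $\{r\in L:E\subseteq\mathrm{Opt}(r,t)\}$ is the normal cone of the corresponding face. Its dimension is $\dim L$ minus the rank of $E$ in the poset.

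*Step 2: 1 implies 3.* Fix $t_0$ and $E=\mathrm{Opt}(r,t_0)$ with $r\in\mathcal C$. By continuity for the expert $E$, there are $r_t\in\mathcal C$ with $E\subseteq\mathrm{Opt}(r_t,t)$ and $r_t\to r$ as $t\to t_0$. Strict suboptimality is an open condition, so $\mathrm{Opt}(r_t,t)=E$ near $t_0$. Hence $\mathcal O(t_0)\subseteq\mathcal O(t)$ near $t_0$.

For $E=\mathcal Z$, the feasible set is the unit ball of a subspace of dimension $\dim L-\dim\mathcal Q(t)$. Its continuity forces $\dim\mathcal Q(t)=\dim\mathcal Q(t_0)=:n$ near $t_0$.

In an $n$-polytope, each maximal chain of nonempty faces has $n+1$ members. Exactly $n$ other maximal chains differ from it in one member, and this adjacency graph is connected (McMullen & Schulte, 2002). The maximal chains of $\mathcal O(t_0)$ are thus maximal in $\mathcal O(t)$, and they form a set closed under adjacency there. So they are all of its maximal chains, and $\mathcal O(t)=\mathcal O(t_0)$. Since $\mathcal P$ is connected, 3 follows.

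*Step 3: 3 implies 2.* Fix an expert $E$. If $\mathrm{Opt}(r_1,t)$ and $\mathrm{Opt}(r_2,t)$ contain $E$, their intersection is $\mathrm{Opt}(r_1+r_2,t)$. So $\mathcal O$ has a smallest member containing $E$. Replacing $E$ by it changes no feasible set, and we may assume $E\in\mathcal O$.

Take a deterministic policy $\pi$ supported in $E$. Its advantage $A^\pi(r,t)$ is linear in $r$ and polynomial in $t$. Let $W(t)$ be the subspace of $L$ on which the advantage vanishes on $E$. The feasible cone consists of the $r\in W(t)$ with $A^\pi\le0$ off $E$. Since $E\in\mathcal O(t)$, some $r$ satisfies these inequalities strictly, so the cone spans $W(t)$. By Step 1, $\dim W(t)$ is constant. The orthogonal projector $\Pi(t)$ onto $W(t)$ is therefore locally Lipschitz.

Fix $t_0$ and $r_0\in L$ with $\mathrm{Opt}(r_0,t_0)=E$. There are $c_1,c_2>0$ such that, for $t,t'$ near $t_0$ and $r\in\mathcal R^0(t)$, the following hold off $E$:
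$$A^\pi(\Pi(t')r_0,t')\le-c_1,\qquad A^\pi(\Pi(t')r,t')\le c_2\|t-t'\|.$$
Thus $\Pi(t')\big(r+\frac{c_2}{c_1}\|t-t'\|r_0\big)$ lies in the feasible cone at $t'$, within $O(\|t-t'\|)$ of $r$. Dividing by $1+O(\|t-t'\|)$ puts it in $\mathcal C$. The map is therefore locally Lipschitz, and hence Lipschitz on the compact convex set $\mathcal P$. ∎

**Proof of Proposition 3.3.** Fix $j\in J_i$. Let $c$ be the total probability of $s_j$ and $s_i^\circ$ in row $i$. It is a function of $t_{-j}$ and is almost surely positive. Draw $Y\sim\mathrm{Bin}(n,t_j/c)$, and arrange $Y$ ones and $n-Y$ zeros in uniformly random order. This gives $n$ independent Bernoulli bits.

We simulate the training by using the next bit whenever a transition from row $i$ lands in $\{s_j,s_i^\circ\}$. Everything else needs only $t_{-j}$. Hence $E=\Psi(t_{-j},Y,\omega)$ with $\omega$ independent of $(t,Y)$. Summing over the values of $Y$ and using $\sigma_0$-smoothness for each fixed $\omega$,
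$$\mathbb P\big(|t_j-g(t_{-j},E)|\le\rho\big)\le\frac{2\rho}{\sigma_0}\sum_{u=0}^n\max_{x\in[0,1]}\binom nu x^u(1-x)^{n-u}.$$
This is the sum of Shtarkov (1987). By Stirling's bounds, it is at most
$$2+\sum_{u=1}^{n-1}\sqrt{\frac n{2\pi u(n-u)}}\le2+\sqrt{\frac{\pi n}2}\le4\sqrt n.\qquad∎$$

We now turn to Theorem 3.4. We omit the superscript $\xi$ when it is fixed. Since $X$ is convex and contains $0$, the sets $\alpha X$ increase with $\alpha\ge0$, and $\alpha X+\alpha'X=(\alpha+\alpha')X$.

**Lemma A.1 (Lifting).** *For $t\in\mathcal P$, the projection of $K(t)$ onto $r$ is $\mathcal R^\xi(t)$, and $\xi\le w_k(t)\le4H$.*

*Proof.* By Bellman optimality, $E\subseteq\mathrm{Opt}(r',t)$ if and only if some $V$ with $V_{H+1}=0$ satisfies $r'_h+p_hV_{h+1}-V_h\le0$, with equality on $E$. A reward $r$ is within $\xi$ of such an $r'$ if and only if, for some $V$, the residual $r_h+p_hV_{h+1}-V_h$ is at most $\xi$ everywhere and at least $-\xi$ on $E$. By (1), this residual equals $G_i$ when $y_j=t_jz_j$. Backward induction along expert actions gives $\|V\|\le2H$, so $|y_j|\le|z_j|\le4H$. Thus the norm bounds in $X$ are redundant.

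For the lower bound on $w_k$, let $k$ belong to a row at stage $h$. Take $r=0$, and let $V$ vanish except for $V_{h+1}(s_k)=\xi$. All residuals lie in $[-\xi,\xi]$, and $z_k=\xi$. ∎

**Lemma A.2 (Repair).** *Let $(\Lambda,D)$ be a certificate at $t$, and let $t'\in\mathcal P$ satisfy $\|t'-t\|\le1/(8mD)$. Then*
$$\mathcal H(\mathcal R^\xi(t),\mathcal R^\xi(t'))\le4\sum_j\Lambda_j|t'_j-t_j|,$$
*and $(\Lambda^+,4D)$ is a certificate at $t'$.*

*Proof.* First let $\xi>0$. Write $w_j=w_j(t)$, $\Delta_j=|t'_j-t_j|$ and $\kappa=\sum_j\Lambda_j\Delta_j\le1/8$. Define
$$F_s(x)=\Big(\frac{y_j-s_jz_j}{w_j}\Big)_{j\in[m]},\qquad\nu(x)=\max_j\frac{|z_j|}{w_j},\qquad\mathbb B=\prod_j[-\Delta_j,\Delta_j].$$
The maps $F_s$ are linear, and
$$F_{t'}(x)-F_t(x)\in\nu(x)\,\mathbb B.\tag{3}$$

Let $P=\sum_j2\Delta_j[v^{j,-},v^{j,+}]$, a Minkowski sum of segments. Then $P\subseteq2\kappa X$ and $F_t(P)=2\mathbb B$. Also $\nu\le2D\sum_j\Delta_j\le1/4$ on $P$. By (3), $2\mathbb B\subseteq F_{t'}(P)+\frac14\mathbb B$. Comparing the support functions of these compact convex sets gives
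$$\mathbb B\subseteq F_{t'}(P).\tag{4}$$
For $x\in X$ and $v\in P$, put $x\oplus v=(x+v)/(1+2\kappa)\in X$. Its reward component is within $4\kappa$ of that of $x$.

*From $t$ to $t'$.* If $x\in K(t)$, then $\nu(x)\le1$, so $F_{t'}(x)\in\mathbb B$. By (4), some $v\in P$ has $F_{t'}(v)=-F_{t'}(x)$, and then $x\oplus v\in K(t')$. Choosing $x$ with $|z_j|=w_j$ also gives $w_j(t')\ge\frac35w_j$.

*From $t'$ to $t$.* Let $x\in K(t')$ with $\nu(x)\le2$. Then $F_t(x)\in2\mathbb B$, so $x\oplus v\in K(t)$ for some $v\in P$. It follows that
$$\nu(x)\le(1+2\kappa)\,\nu(x\oplus v)+\nu(v)\le3/2.$$
A point of $K(t')$ with $\nu>2$ could be scaled down within $K(t')$ to have $\nu=2$, contradicting this bound. So the argument covers all of $K(t')$, and $w_j(t')\le\frac32w_j$. With Lemma A.1, the two directions prove the Hausdorff bound.

*The new certificate.* By (3) and (4), there is $v\in DP$ with $F_{t'}(v^{j,\pm}+v)=\pm e_j$. This sum has $\nu\le5D/4$. It lies in $(\Lambda_j+2D\kappa)X$, and $2D\kappa\le|\Lambda|/(4m)$. Multiply it by $w_j(t')/w_j\le3/2$. The result lies in $\Lambda_j^+X$ and satisfies the equations of Definition 3.5 at $t'$. It also satisfies
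$$|z_k|\le\tfrac32\cdot\tfrac54D\cdot\tfrac53w_k(t')\le4Dw_k(t').$$
Finally, $\Lambda_j^+\le3D$.

For $\xi=0$, apply the above along the sequence in Definition 3.5. The vector $\Lambda^+$ does not depend on $\xi$. The compact sets $\mathcal R^\xi(t)$ decrease to $\mathcal R^0(t)$, and hence converge to it in Hausdorff distance. The same holds at $t'$. ∎

For a linear functional $u$ and $t\in\mathbb R^m$, let $f_u(t)=\max_{K(t)}u$.

**Lemma A.3 (Coordinate Lines).** *Fix $E$, $u$, $c\in\mathbb R$, $j$ and $t_{-j}$. The set $\{t_j\in\mathbb R:f_u(t)>c\}$ is a union of at most two intervals.*

*Proof.* The set $U=\{x\in X:u(x)>c,\ y_k=t_kz_k\text{ for }k\ne j\}$ is convex. If it contains a point with $y_j=z_j=0$, the set in question is $\mathbb R$. Otherwise it is the union of the images of $U\cap\{z_j>0\}$ and $U\cap\{z_j<0\}$ under the continuous map $y_j/z_j$. Each image is connected or empty. ∎

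Say that a set $\mathcal L$ of positive levels *covers* $t$ if, for every $k$, there is $c_k$ with $c_k/2,\,c_k\in\mathcal L$ and $w_k(t)\in(c_k/2,c_k]$. Values in an interval $[\alpha,\alpha']$ are covered by at most $\log_2(\alpha'/\alpha)+3$ powers of two.

**Lemma A.4 (Existence of Certificates).** *Let $\xi>0$, let $(t,E)$ be $\sigma$-smooth, and let $\mathcal L$ be a deterministic set of at most $B$ levels, $B\ge1$. With probability at least $1-2\zeta/3$, if $\mathcal L$ covers $t$, then $t$ has a certificate $(\Lambda,\overline D)$ with $|\Lambda|\le\overline\Lambda$.*

*Proof.*

*Step 1: Avoiding changes of scale.* For $j,k\in[m]$, collect the boundary points of the sets in Lemma A.3 for $u=\pm z_k$ and $c\in\mathcal L$. There are at most $8B$ of them, and they are functions of $(t_{-j},E)$. They are measurable for the completed probability, since the sets are sections of Borel sets. Let $d_{jk}$ be the distance from $t_j$ to the nearest one, or $\infty$ if there is none. By smoothness,
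$$\mathbb P(d_{jk}\le\rho)\le a\rho,\qquad a:=16B/\sigma.$$

Put $\beta=\zeta/(3m^2a)$, so that $\overline D=12/\beta$. The event $\mathcal F$ that all $d_{jk}>\beta$ has probability at least $1-\zeta/3$. Let $d_j=\min\{d_{jj},1\}$ and $\Lambda_j=\lceil4/d_j\rceil\le5/d_j$. On $\mathcal F$ we have $\Lambda_j\le\overline D$. Moreover,
$$\mathbb E\big[\mathbb 1_{\mathcal F}/d_j\big]\le a+\int_a^{1/\beta}\frac ax\,dx\le a\log\frac{9m^2}\zeta.$$
By Markov's inequality, $\mathbb P(\mathcal F\text{ and }|\Lambda|>\overline\Lambda)\le\zeta/3$.

*Step 2: Building the repair vectors.* Suppose that $\mathcal F$ holds and $\mathcal L$ covers $t$. Fix $j$, put $\rho=d_j/2$, and choose $u\in\{z_j,-z_j\}$ with $f_u(t)=w_j(t)>c_j/2$. Since $\rho<d_{jj}$,
$$f_u(t\pm\rho e_j)>c_j/2\ge w_j(t)/2.$$
Scaling toward $0$, we find $x^\pm\in K(t\pm\rho e_j)$ and $x^0\in K(t)$ at which $u$ equals exactly $w_j(t)/2$.

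The vectors $(2/\rho)x^\pm$ belong to $\Lambda_jX$. They satisfy $y_k=t_kz_k$ for $k\ne j$. Their values of $y_j-t_jz_j$ are $w_j(t)$ and $-w_j(t)$, in some order.

*Step 3: Bounding their other coordinates.* Let $\alpha=\beta/(2\rho)\le1$. The points $x^0$ and $x^\pm$ have the same $z_j$. Therefore
$$(1-\alpha)x^0+\alpha x^\pm\in K\big(t\pm\tfrac\beta2e_j\big).$$
Since $\beta/2<d_{jk}$, we have $w_k(t\pm\frac\beta2e_j)\le c_k<2w_k(t)$ for every $k$. Together with $|z_k(x^0)|\le w_k(t)$, this gives $\alpha|z_k(x^\pm)|\le3w_k(t)$. Hence
$$\big|z_k\big(\tfrac2\rho x^\pm\big)\big|\le\frac{12}\beta\,w_k(t)=\overline D\,w_k(t).\qquad∎$$

In case (b) the tolerance tends to zero. The next lemma shows that the number of relevant levels nevertheless stays bounded.

**Lemma A.5 (Polyhedral Classes).** *In case (b), there are a number $B=O\big(Nb+mN\log\frac{qN}{\sigma\zeta}\big)$, an event of probability at least $1-\zeta/3$, and deterministic sets $\mathcal L_\xi$ of at most $B$ levels, such that on this event $\mathcal L_\xi$ covers $t$ for every $\xi\in(0,1]$.*

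*Proof.* Including the $d$ auxiliary variables, $K^\xi(t)$ is described by a system $M(t)x\le g+\xi g'$ in $N$ variables, with $g'$ a $0/1$ vector and a bounded solution set. Consider the matrix $[M(t)\,|\,g]$ for $E=\mathcal Z$, which contains the rows of every other expert's system. It has $Q=q+O(N)$ rows, and its entries are bounded by $G=\max\{2^b,4H\}$. It has at most $(Q+1)^{N+1}$ minors. Each $t_j$ occurs in just one column, so every minor is an integer polynomial that is affine in each $t_j$.

Let $\Phi\ne0$ be such a polynomial in at most $n$ variables, and let $\gamma\in(0,1]$. We claim that
$$\mathbb P(|\Phi(t)|<\gamma^n)\le2n\gamma/\sigma.$$
This is clear for constants. Otherwise write $\Phi=\Phi_1t_j+\Phi_0$ with $\Phi_1\ne0$ and with $\Phi_0,\Phi_1$ free of $t_j$. The event implies $|\Phi_1|<\gamma^{n-1}$ or $|t_j+\Phi_0/\Phi_1|<\gamma$. Induction and smoothness prove the claim.

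Take $\gamma=\sigma\zeta/(6m(Q+1)^{N+1})$. With probability at least $1-\zeta/3$, every nonzero minor has absolute value at least $\gamma^m$. Put $\Gamma=N!\,G^N\gamma^{-m}$. On this event, Cramer's rule has two consequences.

- Every nonzero coordinate of a vertex of the system at $\xi=0$ has absolute value at least $1/\Gamma$. So $w_k^0(t)=0$ or $w_k^0(t)\ge1/\Gamma$.
- The program defining $f^0_{\pm z_k}(t)$ has a basic optimal dual solution with at most $N$ nonzero entries, each at most $\Gamma$. By weak duality, $w_k^\xi(t)\le w_k^0(t)+N\Gamma\xi$.

Since $w_k^\xi\ge w_k^0$, Lemma A.1 now gives
$$w_k^\xi(t)\in[\xi,N\Gamma\xi]\cup[1/\Gamma,4H].$$
These intervals are covered by at most $B:=\log_2(256NH\Gamma^2)$ powers of two. This number has the stated order and does not depend on $\xi$. ∎

**Proof of Theorem 3.4.** We show that, with probability at least $1-\zeta$,
$$t\text{ has a certificate }(\Lambda,\overline D)\text{ with }|\Lambda|\le\overline\Lambda.\tag{5}$$
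In case (a), Lemma A.1 shows that $\log_2(32H/\xi)$ levels always cover $t$, and Lemma A.4 applies.

In case (b), let $\mathcal A_n$ be the event (5) at tolerance $2^{-n}$. Lemmas A.4 and A.5 give $\mathbb P(\mathcal A_n)\ge1-\zeta$ for every $n$. Hence infinitely many $\mathcal A_n$ occur with probability at least $1-\zeta$. There are finitely many possible integer vectors $\Lambda$, so one of them works for infinitely many $n$. This is (5) at tolerance $0$.

Lemma A.2 gives the first assertion. Within the stated radius, the second follows from $|\Lambda|\le m\overline D$. Outside it, the second holds because both sets contain $0$ and lie in the unit ball. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.2.** If the feasible set is Lipschitz, the plug-in estimator with a sufficiently large fixed budget is PAC.

Conversely, take an $(\epsilon,1/8)$-PAC algorithm and an integer $n\ge\max\{1,8\sup_t\mathbb E_t[\tau]\}$. In every model, it returns an $\epsilon$-accurate set within $n$ queries with probability at least $3/4$. If $\|t-t'\|_1<1/(2n)$, the laws of its first $n$ steps under $t$ and $t'$ are at total variation distance less than $1/2$. Some output is then accurate for both models, so their feasible sets are within $2\epsilon$. This proves continuity.

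For the last assertion, assume condition 3 of Theorem 3.1. Let $t_0$ be a model whose transitions do not depend on the action. In $t_0$, the optimal actions are those maximizing the immediate reward.

For state-only rewards, $\mathcal O(t_0)=\{\mathcal Z\}$, so $\mathrm{Opt}(r,t)=\mathcal Z$ for all $r\in L$ and all $t$. For time-homogeneous rewards, every member of $\mathcal O(t_0)$ is the same at all stages. Thus $\mathrm{Opt}(r,t)$ is determined by the last stage, where it does not depend on $t$. In both cases the feasible sets are constant. The converse is immediate. ∎

### A.3 Proofs of Section 5

**Lemma A.6 (Two Models).** *Suppose that $t,t'$ differ only in rows with two successors, where the parameters lie in $[1/4,3/4]$ and differ by at most $\Delta$. Suppose also that $\mathcal H(\mathcal R^\xi(t),\mathcal R^\xi(t'))>2\epsilon$. An $(\epsilon,\delta)$-PAC algorithm with $\mathbb E_t[\tau]<\infty$ then queries those rows at least $\log(1/(4\delta))/(6\Delta^2)$ times in expectation under $t$.*

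*Proof.* Call this expectation $T$. Each such query has KL divergence at most $6\Delta^2$, and other queries have none. Let $\mathcal A_n$ be the event that the algorithm stops by time $n$ with an output within $\epsilon$ of $\mathcal R^\xi(t)$. The chain rule and the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) give
$$\mathbb P_t(\mathcal A_n^c)+\mathbb P_{t'}(\mathcal A_n)\ge\tfrac12e^{-6\Delta^2T}.$$
As $n\to\infty$, the limit of the left side is at most $2\delta$. ∎

**The building block.** Take states $0,1$, actions $a_1,a_2$, and $H=k+4$. Every row leads to state $0$, except that $(0,a_2,h)$ leads to state $1$ with probability $t_h$. The expert always plays $a_1$. We encode a vector $(y_1,z_1,y_2,z_2,x_0,\dots,x_k)$ as the reward
$$r_h(0,a_2)=-y_h,\quad r_{h+1}(1,\cdot)=z_h\quad(h=1,2),\qquad r_{4+i}(\cdot,\cdot)=x_i\quad(0\le i\le k),$$
with all other entries zero. The only advantages that can be nonzero are $t_hz_h-y_h$ for $h=1,2$. So the reward is exactly feasible if and only if $t_hz_h\le y_h$ for $h=1,2$.

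For a general reward, the advantage at $(0,a_2,1)$ involves four entries, with coefficients at most $1$ in absolute value. Feasibility with tolerance $\xi$ therefore implies $t_1z_1\le y_1+4\xi$.

**Proof of Theorem 5.1.**

*Step 1: Instances Construction.* Let $M=2^k$, $\theta=\zeta/m$, $g=\sigma/(M-1)$ and $c_i=1/4+ig$. List $\{\pm1\}^k$ as $\gamma_0,\dots,\gamma_{M-1}$, with consecutive vectors differing in one coordinate. In one block, let $t=t_1$ be the only free parameter, with $t_h=0$ for $h>1$. Let $v_i$ be the reward with
$$z_1=\theta^i,\qquad y_1=c_i\theta^i,\qquad y_2=z_2=0,\qquad x_0=1,\qquad(x_1,\dots,x_k)=\gamma_i.$$
The class of the block is $\mathrm{conv}\{0,v_0,\dots,v_{M-1}\}$. Use $m$ disjoint blocks and the product class. Draw their parameters independently and uniformly from $[1/4,1/4+\sigma]$. This problem is $\sigma$-smooth.

*Step 2: Feasible Set Computation.* Suppose that a block has parameter $c_i+s$ with $i\le M-2$ and $\theta g\le s\le4\theta g$. Consider the linear functional
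$$\psi=\tfrac12\big(\langle\gamma_i,(x_1,\dots,x_k)\rangle-(k-2)x_0\big).$$
It is $k$-Lipschitz. It equals $1$ at $v_i$, equals $0$ at $v_{i+1}$, and is nonpositive at the other vertices.

The slack $y_1-tz_1$ is $-\theta^is$ at $v_i$ and $\theta^{i+1}(g-s)$ at $v_{i+1}$. No vertex has a larger slack than $v_{i+1}$, because $\theta\le1/8$ and $s\le g/2$. Put
$$\lambda(s)=\frac{\theta(g-s)}{s+\theta(g-s)}.$$
The reward $\lambda(s)v_i+(1-\lambda(s))v_{i+1}$ has zero slack, so it is feasible.

Conversely, suppose that a reward in $\mathcal R^\xi$ gives weight $\mu$ to $v_i$. Then $\psi\le\mu$ at this reward, and
$$-4\xi\le-\mu\theta^is+(1-\mu)\theta^{i+1}(g-s).$$
This gives $\mu\le\lambda(s)+4\xi/(\theta^{i+1}g)\le\lambda(s)+\epsilon$. So the maximum of $\psi$ on $\mathcal R^\xi$ lies in $[\lambda(s),\lambda(s)+\epsilon]$. On the stated range of $s$,
$$-\lambda'(s)=\frac{\theta g}{(s+\theta(g-s))^2}\ge\frac1{25\theta g}.$$

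*Step 3: Change of Measure.* Each block has $s\in[\theta g,3\theta g]$ for some $i$ with probability $2\theta$. At least one block does with probability $1-(1-2\theta)^m\ge1-e^{-2\zeta}>\zeta$.

Increase that block's parameter by $\Delta=100k\epsilon\theta g\le\theta g$. The maximum of $\psi$ drops by at least $4k\epsilon-\epsilon\ge3k\epsilon$. The feasible sets are therefore at distance at least $3\epsilon$. By Lemma A.6, either $\mathbb E_t[\tau]=\infty$, or this one row receives at least
$$\frac{m^2(M-1)^2}{6\cdot10^4\,k^2\sigma^2\zeta^2\epsilon^2}\log\frac1{4\delta}$$
queries in expectation. Both claims follow. ∎

**Proof of Theorem 5.2.**

*Case 1.* Use one block and the finite set $\{0,v_0,\dots,v_{M-1}\}$ above, with $\theta=1$ and $\sigma=1/2$. Distinct members are at distance at least $1$, and $v_i$ is feasible exactly when $t\le c_i$. For $t\in[c_i,c_{i+1}]$, one of the two endpoints differs from $t$ in the feasibility of $v_i$. Apply Lemma A.6, which does not use convexity, with $\Delta=g\le2^{-k}$.

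*Case 2.* Use one block with $t_h=t$ for all $h$. Write $k=2l$, so that $l\ge7$. Let $\mathsf T(x)=\min\{2x,2-2x\}$ and $\phi(x)=x(1-x)$. Consider the polytope given by $0\le x_0\le1$ and $0\le x_i\le\mathsf T(x_{i-1})$ for $i\in[k]$. Define the linear function
$$\chi(x)=x_0-\sum_{i=1}^k4^{-i}x_i.$$
This is the sawtooth approximation of the square (Yarotsky, 2017). Put
$$e_i=(2x_{i-1}-x_i)(2-2x_{i-1}-x_i)\ge(\mathsf T(x_{i-1})-x_i)^2.$$
Since $e_i=4\phi(x_{i-1})-x_i-\phi(x_i)$, telescoping yields
$$\chi(x)=x_0^2+4^{-k}\phi(x_k)+\sum_{i=1}^k4^{-i}e_i.\tag{6}$$
In particular, $0\le\chi\le1$ on the polytope.

To each of its points associate the reward with $(y_1,z_1)=(x_0,1)$ and $(y_2,z_2)=(4^{-k}-\chi(x),\,-x_0)$. The class consists of these rewards multiplied by scalars in $[0,1]$. It is polyhedral with $d,q,b=O(k)$, and positive scaling does not affect feasibility. By (6), an unscaled reward is feasible if and only if
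$$x_0\ge t\qquad\text{and}\qquad x_0(x_0-t)+4^{-k}\phi(x_k)+\sum_i4^{-i}e_i\le4^{-k}.$$

The orbit $x_i=\mathsf T^i(t)$ is feasible. Every feasible point has $|x_0-t|\le2^{-k}$ and $|x_i-\mathsf T(x_{i-1})|\le2^{i-k}$. Since $\mathsf T$ is $2$-Lipschitz, induction gives
$$|x_l-\mathsf T^l(t)|\le(l+1)2^{l-k}\le1/16.$$
Thus the maximum of $x_l$ on $\mathcal R^0(t)$ is within $1/16$ of $\mathsf T^l(t)$.

Each $t\in[1/4,3/4]$ lies in a dyadic subinterval of length $2^{-l}$, which $\mathsf T^l$ maps onto $[0,1]$. That subinterval contains a point $t'$ with $|\mathsf T^l(t)-\mathsf T^l(t')|\ge1/2$. The two feasible sets are then at distance at least $3/8>1/3$. Lemma A.6 with $\Delta=2^{-l}$ gives $\mathbb E_t[\tau]\ge\frac16\,2^{H-4}\log\frac1{4\delta}$. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 6.1.**

*Step 1: Correctness.* By Hoeffding's inequality, the estimate of round $\ell$ satisfies $\|\hat t-t\|\le\eta_\ell$ except with probability $\delta/(8\ell^2)$. This holds in all rounds except with probability $\delta/4$. Condition on such estimates, and suppose that step 4 is reached in round $\ell$.

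Since $\eta_\ell\le1/(32mD_\ell)$, Lemma A.2 shows that $(\Lambda^+,4D_\ell)$ is a certificate at the true model $t$. The fresh samples satisfy $\|\tilde t-t\|\le\eta_\ell$ except with probability $\delta/8$. A second application of the lemma then gives
$$\mathcal H(\mathcal R^\xi(t),\mathcal R^\xi(\tilde t))\le4\Phi,\qquad\Phi:=\sum_j\Lambda_j^+|\tilde t_j-t_j|.$$

Let $n=m2^\ell$. Row $i$ receives $n_i\ge n\lambda_i/|\Lambda^+|$ fresh samples, and at most $m$ rows are active. By the Cauchy–Schwarz inequality,
$$\mathbb E\Phi\le\sum_i\frac{\lambda_i}{2\sqrt{n_i}}\le\frac{|\Lambda^+|}2\sqrt{\frac mn}.$$
Changing one sample of row $i$ changes $\Phi$ by at most $\lambda_i/n_i$, and $\sum_i\lambda_i^2/n_i\le|\Lambda^+|^2/n$. By McDiarmid's inequality and the test in step 3,
$$\Phi\le|\Lambda^+|\sqrt{\frac{m+\log(4/\delta)}n}\le\frac\epsilon4$$
except with probability $\delta/4$. The three failure probabilities sum to less than $\delta$.

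*Step 2: Stopping Time.* Suppose that (5) holds, which has probability at least $1-\zeta$. Let $\ell_0$ be the first round with
$$D_\ell\ge4\overline D\qquad\text{and}\qquad m2^\ell\ge16(16\overline\Lambda)^2\big(m+\log\tfrac4\delta\big)/\epsilon^2.$$
Both conditions persist in later rounds, because $\eta_\ell$ decreases.

Let $\ell\ge\ell_0$, and suppose that $\|\hat t-t\|\le\eta_{\ell_0}$. Since $\eta_{\ell_0}\le1/(8m\overline D)$, Lemma A.2 supplies a certificate $(\Lambda,D_\ell)$ at $\hat t$ with $|\Lambda|\le4\overline\Lambda$. The certificate selected in step 3 therefore has $|\Lambda^+|\le16\overline\Lambda$, and the algorithm stops.

By Hoeffding's inequality, round $\ell\ge\ell_0$ thus fails to stop with probability at most $8^{-2^{\ell-\ell_0}}$. It uses at most $4m2^\ell$ queries. Summing over rounds,
$$\mathbb E_t[\tau]=O(m2^{\ell_0})=O\Big(\frac{\overline\Lambda^2}{\epsilon^2}\Big(m+\log\frac1\delta\Big)\Big)+\widetilde O\Big(m^3\overline D^2\log\frac2\delta\Big).$$
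Substituting $\overline\Lambda$ and $\overline D$ gives the stated bound.

*Step 3: Running Time.* Let the class be polyhedral, and note that $\hat t$ is rational. For $\xi>0$, each $w_k^\xi(\hat t)$ is the larger of the values of two linear programs. Given these values, the existence of $v^{j,\pm}$ is a linear feasibility problem. These problems are separate for different $j$ and monotone in $\Lambda_j$, so bisection finds the least certificate.

For $\xi=0$, Cramer's rule shows that each $w_k^\xi(\hat t)$ is affine in $\xi$ on an interval $(0,2^{-\mathrm{poly}}]$, with coefficients of polynomial bit length. On that interval, the solvability of each feasibility problem is determined by the signs of the minors of its augmented matrix. These minors are polynomials in $\xi$ of polynomial degree and bit length, uniformly over $\Lambda_j\le D_\ell$. By Cauchy's root bound, their signs are constant on some $(0,\xi_*]$, where $\xi_*=2^{-\mathrm{poly}}$ is computable from the input size. The certificates for tolerance $0$ are therefore exactly those for tolerance $\xi_*$, and the previous procedure applies. The output is the projection of the explicit linear system (2). ∎
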